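# A Sharp Duality Gap of Two Engine Restarts per Cumulative Constraint for Series Hybrid Electric Vehicles with Hard Charge Limits and Charge-Independent Battery Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies energy management of series hybrid electric vehicles in which each engine restart costs an amount of fuel $m_p$ and the state of charge (SOC) has hard limits. The charging rate is assumed to be independent of the SOC, and not to decrease when the engine is switched on or its power is raised. The main result concerns $k$ caps on cumulative quantities, such as emissions or battery throughput. If the caps can be met strictly, replacing them by the best $k$ constant prices underestimates the minimal fuel by at most $2k\,m_p$. The constant $2k$ is optimal for this class of models. The bound does not depend on the mission length, the fuel map, or how often the SOC limits are reached. Dynamic programming over the SOC and the engine state alone therefore benchmarks a problem with $k$ further continuous states. The minimal expected fuel is also shown to lie within $m_p$ of a convex function of the initial SOC, for any demand statistics and any amount of preview. Finally, charge sustaining operation with a free initial SOC is shown to lose at most one restart per mission against any repeated operation that returns to its initial SOC. A published claim that charge sustaining operation is necessary for minimal equivalent fuel consumption is disproved by an example.

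## Abbreviations

| | |
|---|---|
| CS | Charge Sustaining |
| DP | Dynamic Programming |
| EFC | Equivalent Fuel Consumption |
| EM | Energy Management |
| HEV | Hybrid Electric Vehicle |
| SOC | State of Charge |
| SSS | Start-Stop System |

## I. Introduction

Energy management (EM) of hybrid electric vehicles (HEVs) relies heavily on prices. Battery energy is converted into fuel by an equivalence factor [2], and battery wear can be treated in the same way [3]. Prices also keep dynamic programming (DP) tractable, since a priced quantity no longer needs its own state. In convex problems this practice is justified by duality, even when the state of charge (SOC) reaches its limits [4], [5].

A realistic engine start-stop system (SSS) removes that justification. When restarts are free, two schedules can be blended by alternating rapidly between them. When restarts cost fuel, rapid alternation is expensive, while slow alternation may violate the SOC limits. Numerical methods for this case combine DP with convex optimization [6]. Recent exact methods for storage value functions still exclude on/off decisions [7].

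Chen, Pan and Evangelou [1] solve the EM problem of a series HEV analytically when the SSS is absent or lossless. For a penalized SSS they turn to a hysteresis heuristic, and suggest it as a benchmark for models too large for DP. In their tests it uses between 0.48% and 7.27% more fuel than DP, and it has no error bound. They also argue that charge sustaining (CS) operation is necessary for minimal equivalent fuel consumption (EFC). Their work raises the question of how much of the convex theory survives a restart penalty, and in particular whether a benchmark with guaranteed accuracy can avoid additional states.

The closest general results do not answer this question.

- Shapley–Folkman estimates [8], [9] bound a duality gap through the number of constraints and the nonconvexity of one independent block. Pricing the SOC limits introduces constraints at every time step. Retaining them makes the whole mission one block, whose nonconvexity is the quantity to be estimated.
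- The theorems of Hobby and Rice [10] and of Stromquist and Woodall [11] blend two controls with a number of cuts proportional to the number of prescribed integrals. They do not keep the state within limits between the cuts.
- Lagrangian optima have been patched together in budgeted combinatorial optimization [12], where there is no storage state.
- Scarf's $K$-convexity [13] and its capacitated version [14] concern a fixed cost paid for each order. A restart is instead paid once for a run of arbitrary duration.

The present paper shows that the loss of convexity amounts to a fixed number of restarts. The contributions are as follows, with a) and b) requiring Assumption 1 on the battery dynamics.

a) For $k$ strictly feasible cumulative caps and hard SOC limits, the duality gap is at most $2k$ restarts. The constant is sharp.

b) For any random mission, the minimal expected fuel is within one restart of a convex function of the initial SOC. This constant is also sharp.

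c) On a repeated mission, CS operation with a free initial SOC is within one restart per mission of any operation that returns to its initial SOC. This holds for SOC-dependent models as well.

d) The EFC claim of [1] is shown to fail for the vehicle parameters of that paper.

Section II gives the model and the problem. Section III contains the theorems and their proofs. Section IV presents the extremal examples and the counterexample, and Section V concludes.

## II. Vehicle Model and Problem Formulation

A mission occupies the interval $[0,T]$. The load power $P_{PL}(t)$ enters through the time dependence of the model data.

*1) Primary source branch.* The control is $u=(s,P)$, where $s\in\{0,1\}$ is the engine state and $P$ is the branch output power. It satisfies
$$u(t)\in\mathcal U(t)\subset\{(0,0)\}\cup\big(\{1\}\times[0,\infty)\big).$$
The set $\mathcal U(t)$ is otherwise arbitrary. It may force the engine on or off, or contain only a few operating points. Any two controls are comparable componentwise. The smaller is denoted by $u\wedge u'$ and the larger by $u\vee u'$.

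Controls are Borel functions on $[0,T)$, and $s$ is a right-continuous step function with finitely many jumps. The engine is initially off, so $s(0^-)=0$. The number of upward jumps of $s$ in $[0,T)$ is denoted by $N$, and each costs $m_p\ge0$.

*2) Secondary source branch.* The SOC, denoted by $x$, obeys
$$\dot x=v(t,u),\qquad x_{\min}\le x\le x_{\max}. \tag{1}$$

**Assumption 1.** The rate $v$ is bounded, Borel and independent of $x$. For each $t$ it is nondecreasing in $u\in\mathcal U(t)$.

The model of [1], called the *reference model* below, satisfies this assumption. Its open circuit voltage $V_{oc}$ and resistance $R_b$ are constant. Let $w=V_{oc}i_b$ be the internal battery power and $w_0=V_{oc}^2/R_b$. Then
$$P_{PL}-P=\eta_{dc}^{\operatorname{sign}w}\Big(w-\frac{w^2}{w_0}\Big),\qquad v=-\frac{w}{Q_{\max}V_{oc}}, \tag{2}$$
where $w<w_0/2$, $\eta_{dc}$ is the converter efficiency and $Q_{\max}$ is the capacity. The fuel rate of the reference model is $q_{f0}s+\alpha_fP$.

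*3) Overall model and energy management problem.* A *schedule* $A$ consists of a control $u_A$ and a solution $x_A$ of the differential equation in (1). It is *feasible* if $x_A$ respects the limits in (1). For $i=0,\dots,k$, define
$$G_i(A)=\int_0^T\big[g_i(t,u_A)+\ell_i(x_A)\big]\,dt,$$
where $g_i$ is bounded and Borel, and $\ell_i:\mathbb R\to\mathbb R$ is convex, possibly zero. No convexity or monotonicity is required of $g_i$. The total fuel is
$$F(A)=G_0(A)+m_pN(A).$$

The quantities $G_1,\dots,G_k$ may represent emitted mass, battery throughput, or running time in a restricted zone. Each may also be the value, at one given instant, of a linear thermal state driven by the control.

Fix an initial SOC $\xi$ and an interval $X_T$ of allowed final values. CS operation corresponds to $X_T=\{\xi\}$. Let $\mathcal A$ be the set of feasible schedules with $x(0)=\xi$ and $x(T)\in X_T$. Given caps $c_1,\dots,c_k$, put $y_i(A)=G_i(A)-c_i$. The EM problem is
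$$F^*=\inf\{F(A):A\in\mathcal A,\ y_i(A)\le0\text{ for }i=1,\dots,k\}. \tag{3}$$

A direct DP solution of (3) requires $k$ continuous states besides the SOC. The priced problem
$$L(\mu)=\inf_{A\in\mathcal A}\big[F(A)+\mu\cdot y(A)\big],\qquad \mu\in[0,\infty)^k, \tag{4}$$
requires only the states $(x,s)$. It retains both the restart penalty and the SOC limits. The function $L$ is concave, and $L^*=\sup_{\mu\ge0}L(\mu)$ is a lower bound for $F^*$.

## III. Fundamental Analysis of Fuel Optimization with a Restart Penalty

### A. Exchange between two schedules

The basic operation moves from one feasible schedule to another. During the move, the vehicle always takes the smaller of the two controls, and a companion schedule takes the larger. Sorting the controls in this way adds no restarts, however long the move lasts. Only its beginning and its end can add one.

**Lemma 1.** *Under Assumption 1, let $A$ and $B$ be feasible and let $0\le a\le b\le T$. Let $H$ and $H'$ be schedules with the controls*

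| | $[0,a)$ | $[a,b)$ | $[b,T)$ |
|---|---|---|---|
| $H$ | $u_A$ | $u_A\wedge u_B$ | $u_B$ |
| $H'$ | $u_B$ | $u_A\vee u_B$ | $u_A$ |

*and with $x_H(0)+x_{H'}(0)=x_A(0)+x_B(0)$. Suppose that*

*(i) $x_H(a)\le x_A(a)$, with equality if $a>0$;*

*(ii) $x_H(b)\ge x_B(b)$, with equality if $b<T$.*

*Then $x_H(t)$ and $x_{H'}(t)$ lie between $x_A(t)$ and $x_B(t)$ for all $t$. In particular, $H$ and $H'$ are feasible. Moreover,*
$$G_i(H)+G_i(H')\le G_i(A)+G_i(B),\qquad i=0,\dots,k, \tag{5}$$
$$N(H)+N(H')\le N(A)+N(B)+\mathbf 1_{a>0}+\mathbf 1_{b<T}. \tag{6}$$

*Proof.* At each time, $(u_H,u_{H'})$ is a permutation of $(u_A,u_B)$. Hence $x_H+x_{H'}=x_A+x_B$ throughout the mission.

By (i) and (ii), $x_H=x_A$ before $a$ and $x_H=x_B$ after $b$. On $[a,b]$, Assumption 1 gives $\dot x_H=\min(\dot x_A,\dot x_B)$ almost everywhere. Thus $x_A-x_H$ is nondecreasing there and starts nonnegative, while $x_H-x_B$ is nonincreasing and ends nonnegative. So $x_H$ lies between $x_A$ and $x_B$, and therefore so does $x_{H'}$.

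The $g_i$ terms on the two sides of (5) are equal. The $\ell_i$ terms satisfy the inequality by convexity.

For (6), consider any instant $t\in[0,T)$. The pairs $(A,B)$ and $(H,H')$ have the same number of running engines just before $t$, and also at $t$. These two numbers determine how many restarts a pair makes at $t$, unless both equal one. In that case the pair makes one restart if its engines trade states, and none otherwise.

For $t<a$ and $t>b$, the two pairs make the same restarts. For $a<t<b$, the engines of $H$ and $H'$ cannot trade states, because $s_H\le s_{H'}$. An excess of one restart can therefore arise only at $t=a$ or $t=b$. None arises at $t=0$, since both engines were off before. ∎

### B. Analysis of the duality gap

**Theorem 1.** *Let Assumption 1 hold, and suppose that some schedule in $\mathcal A$ meets all $k$ caps strictly. Then*
$$L^*\le F^*\le L^*+2k\,m_p. \tag{7}$$
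*For each $k\ge1$, the constant $2k$ is the smallest one valid for all models of Section II.*

The proof makes a nearly optimal schedule vary continuously with the prices, and then finds prices at which it meets the caps. Combining an approximate selection with a fixed point theorem is a classical device [15]. What is needed here is a selection that respects the SOC limits and costs only two restarts per dimension of the price space.

*Proof.* The first inequality is weak duality, and sharpness is shown in Section IV-A. For the second inequality, fix $\varepsilon>0$ and put
$$\Gamma=2k\,m_p+(k+1)\varepsilon.$$
Choose $\bar A\in\mathcal A$ and $\sigma>0$ with $y_i(\bar A)\le-\sigma$ for all $i$. On $\mathcal A$, the vector $y$ is bounded and $F$ is bounded below, so $L$ is finite. Choose
$$R>\frac{F(\bar A)-L(0)+\Gamma}{\sigma}, \tag{8}$$
and let $Q=[0,R]^k$.

*1) Finitely many base schedules.* Define the excess of $A\in\mathcal A$ at the price $\mu$ by
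$$e_\mu(A)=F(A)+\mu\cdot y(A)-L(\mu)\ge0.$$
Since $y$ is bounded, $e_\mu(A)$ is Lipschitz in $\mu$, uniformly in $A$.

Triangulate $Q$ with vertices $\mu^1,\dots,\mu^M$, and choose $A_j\in\mathcal A$ with $e_{\mu^j}(A_j)\le\varepsilon/2$. Let $\beta_j(\mu)$ be the barycentric coordinates of $\mu$, and put $\varphi_j=\beta_j/\max_l\beta_l$. The functions $\varphi_j:Q\to[0,1]$ are continuous. At every $\mu$, at least one of them equals one and at most $k+1$ are nonzero. For a sufficiently fine triangulation,
$$\varphi_j(\mu)>0\quad\Longrightarrow\quad e_\mu(A_j)\le\varepsilon. \tag{9}$$

*2) A continuous family of schedules.* For $\mu\in Q$ and $\rho\in[-T,T]^M$, put $\tau_j=(2\varphi_j(\mu)-1)T$. Let $C_0=A_1$. For $j=1,\dots,M$, let $C_j$ start from $\xi$ and use, for $t\in[0,T)$, the control
$$u_{C_j}(t)=\begin{cases}
u_{A_j}(t), & t<\tau_j,\\
u_{A_j}(t)\wedge u_{C_{j-1}}(t), & \tau_j\le t<\tau_j+|\rho_j|,\ \ \rho_j>0,\\
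u_{A_j}(t)\vee u_{C_{j-1}}(t), & \tau_j\le t<\tau_j+|\rho_j|,\ \ \rho_j<0,\\
u_{C_{j-1}}(t), & t\ge\tau_j+|\rho_j|.
\end{cases}$$
These schedules need not be feasible. For every $\rho$, however,
$$\varphi_j(\mu)=0\ \Rightarrow\ C_j=C_{j-1},\qquad \varphi_j(\mu)=1\ \Rightarrow\ C_j=A_j. \tag{10}$$

Let a sequence of parameters converge to $(\mu,\rho)$, and let $t$ differ from the finitely many limiting times $\tau_j$ and $\tau_j+|\rho_j|$. For each $j$, the same line of the definition eventually applies at $t$. Hence $u_{C_j}(t)$ eventually equals its value at $(\mu,\rho)$. By dominated convergence, the SOC trajectories converge uniformly and the integrals $G_i(C_j)$ converge. Thus $y(C_M)$ and
$$r_j=x_{C_j}(T)-x_{C_{j-1}}(T),\qquad j=1,\dots,M,$$
are continuous functions of $(\mu,\rho)$. Continuity of $N$ is not needed.

*3) A fixed point.* Let $\Pi$ be the coordinatewise projection onto the box $Q\times[-T,T]^M$. By Brouwer's theorem, the continuous map
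$$(\mu,\rho)\mapsto\Pi\big(\mu+y(C_M),\ \rho+r\big)$$
has a fixed point in that box. Fix such a point. For each $j$,
$$r_j=0,\quad\text{or}\quad(r_j>0,\ \rho_j=T),\quad\text{or}\quad(r_j<0,\ \rho_j=-T). \tag{11}$$
For each $i$,
$$\mu_i>0\Rightarrow y_i(C_M)\ge0,\qquad \mu_i<R\Rightarrow y_i(C_M)\le0. \tag{12}$$

*4) Feasibility and excess.* It is shown by induction that every $C_j$ belongs to $\mathcal A$. Suppose that $C_{j-1}\in\mathcal A$. Let $a$ and $b$ be the projections of $\tau_j$ and $\tau_j+|\rho_j|$ onto $[0,T]$. By construction,
$$x_{C_j}(a)=x_{A_j}(a),\qquad x_{C_j}(b)-x_{C_{j-1}}(b)=r_j.$$

Suppose first that $\rho_j\ge0$. Then $r_j\ge0$ by (11). If $r_j>0$, then $\tau_j>0$, since otherwise $u_{C_j}\le u_{C_{j-1}}$ everywhere and $r_j\le0$. In that case also $\rho_j=T$, and so $b=T$. Lemma 1 therefore applies with $(A,B)=(A_j,C_{j-1})$ and $H=C_j$.

If $\rho_j<0$, the symmetric argument gives $r_j\le0$, with $b=T$ whenever $r_j<0$. Lemma 1 then applies with $(A,B)=(C_{j-1},A_j)$ and $H'=C_j$. Indeed, $x_H(a)=x_A(a)$ and $x_H(b)-x_B(b)=-r_j$.

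In both cases, $C_j$ and its companion are feasible, start from $\xi$, and end in the interval $X_T$. Both thus belong to $\mathcal A$, and the companion has nonnegative excess. Since $\mu\ge0$, (5) and (6) give
$$e_\mu(C_j)\le e_\mu(C_{j-1})+e_\mu(A_j)+2m_p. \tag{13}$$

Take an index $j_0$ with $\varphi_{j_0}(\mu)=1$. By (9) and (10), $e_\mu(C_{j_0})\le\varepsilon$. At most $k$ later indices have $\varphi_j(\mu)>0$, and each raises the excess by at most $\varepsilon+2m_p$. All other indices leave the schedule unchanged. Hence $e_\mu(C_M)\le\Gamma$.

*5) The caps.* By (12), $\mu\cdot y(C_M)\ge0$. Therefore
$$L(0)\le F(C_M)\le L(\mu)+\Gamma\le F(\bar A)-\sigma\sum_i\mu_i+\Gamma.$$
By (8), every $\mu_i$ is less than $R$. By (12), $C_M$ then meets all the caps. Consequently $F^*\le F(C_M)\le L^*+\Gamma$. Letting $\varepsilon\to0$ proves (7). ∎

The theorem also justifies using a penalty to limit engine starts. Take $G_0=0$ and $m_p=1$, and let $G_1$ be the running fuel. For $\mu>0$, problem (4) is then equivalent to fuel minimization with restart penalty $1/\mu$. For any fuel budget that can be met strictly, the least number of restarts exceeds the bound $L^*$ by at most two.

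The gap does not grow when several vehicles share the caps.

**Corollary 1.** *Consider $n$ vehicles that satisfy Assumption 1, each with its own mission, SOC limits and boundary conditions, and with restart penalty at most $m_p$. Let their total fuel be minimized subject to $k$ strictly feasible caps on fleet totals. Then (7) holds.*

*Proof.* Let the $A_j$ be fleet schedules. For vehicle $l$, replace $\varphi_j$ by the projection of $n\varphi_j-l+1$ onto $[0,1]$, and use separate variables $\rho_{j,l}$ and $r_{j,l}$. Property (10) still holds for the fleet. For each $j$, at most one vehicle has a projected value strictly between zero and one. Every other vehicle copies its schedule from $A_j$ or $C_{j-1}$. The fleet excess is a sum of nonnegative vehicle excesses, so (13) still holds. The rest of the proof is unchanged. ∎

### C. Convexity of the optimal fuel in the state of charge

Now let the mission be random, and let a filtration describe the information available to the controller. The data $\mathcal U$, $v$ and $g_0$ may be random. The functions $v$ and $g_0$ are jointly measurable and uniformly bounded, and $v$ is progressively measurable, jointly with $u$.

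A *strategy* is a progressively measurable control that almost surely gives a feasible schedule ending in $X_T$. This covers real-time control, any amount of preview, and known missions. Let $V(\xi)$ be the infimum of the expected fuel over strategies starting from $\xi$.

For a known mission and a fixed initial SOC, let $W(\zeta)$ be the infimum of the fuel over feasible schedules ending at $\zeta$.

**Theorem 2.** *Let Assumption 1 hold for every realization. Then the set on which $V$ is finite is an interval, and on it there is a convex function $U$ with*
$$U\le V\le U+m_p.$$
*The same is true of $W$. For $V$, the constant $m_p$ cannot be reduced, even in the reference model.*

*Proof.* Take $\xi_0<\xi_1$ at which $V$ is finite. Let $B$ and $A$ be strategies of finite cost from $\xi_0$ and $\xi_1$, respectively. For $\xi\in[\xi_0,\xi_1]$, apply Lemma 1 to each realization with $x_H(0)=\xi$, $a=0$ and
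$$b=\min\Big(T,\ \inf\Big\{t:\int_0^t(\dot x_B-\dot x_A)^+\,dt'\ge\xi-\xi_0\Big\}\Big).$$
Conditions (i) and (ii) hold by construction. Since $b$ is a stopping time, $H$ and $H'$ are strategies. Taking expectations and then infima gives
$$V(\xi)+V(\xi_0+\xi_1-\xi)\le V(\xi_0)+V(\xi_1)+m_p. \tag{14}$$
As $V$ is bounded below, it is finite and bounded on $[\xi_0,\xi_1]$.

The next step is the standard passage from approximate midpoint convexity to approximate convexity [16]. Let $D$ be $V$ minus its chord over $[\xi_0,\xi_1]$, and let $\bar D=\sup D<\infty$. Each point of the interval is the midpoint of one endpoint, where $D=0$, and another point of the interval. The midpoint case of (14) gives
$$\bar D\le\tfrac12\bar D+\tfrac12m_p,$$
so $\bar D\le m_p$. In one dimension, the convex envelope $U$ at a point is the infimum of the chords spanning that point. Hence $V\le U+m_p$.

For $W$, let $B$ and $A$ start from the same SOC and end at $\zeta_0<\zeta_1$, respectively. Use Lemma 1 with $b=T$ and the same initial SOC. Then
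$$x_H(T)=\zeta_1-\int_a^T(\dot x_A-\dot x_B)^+\,dt.$$
This is continuous in $a$, equals $\zeta_1$ at $a=T$, and is at most $\zeta_0$ at $a=0$. Each $\zeta\in[\zeta_0,\zeta_1]$ is therefore reached with (i) and (ii) satisfied. So $W$ satisfies (14), and the same conclusion follows. Sharpness is shown in Section IV-B. ∎

### D. Fuel economy and charge sustaining operation

Write $\Delta(A)=x_A(0)-x_A(T)$, so that $A$ is CS when $\Delta(A)=0$. An EFC adds a multiple of $\Delta$ to the fuel. With a suitable factor, leaving CS operation gains at most one restart.

**Corollary 2.** *Let Assumption 1 hold for a known mission, and let the initial SOC $\xi$ be interior to the set of reachable final values. Then there is a number $\lambda$ such that every feasible schedule $A$ from $\xi$ satisfies*
$$F(A)+\lambda\Delta(A)\ge W(\xi)-m_p.$$

*Proof.* Let $U$ be the convex envelope of $W$, and let $\lambda$ be a subgradient of $U$ at $\xi$. By Theorem 2,
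$$F(A)\ge U(x_A(T))\ge U(\xi)-\lambda\Delta(A)\ge W(\xi)-m_p-\lambda\Delta(A).\qquad∎$$

Section IV-C shows that the factors used in [1] need not have this property.

Fuel economy can also be measured without any equivalence factor, by repeating the mission. A *chain* is a sequence of feasible schedules for the same mission, each starting at the SOC where the previous one ended. Each repetition begins with the engine off. A finite chain is *closed* if it ends at its initial SOC.

Assumption 1 is not needed for the next result. The admissible controls, the charging rate and the fuel rate may depend arbitrarily on the SOC. The proof uses the uncrossing idea known from the theory of minimal periodic geodesics [17].

**Theorem 3.** *Every chain $A_1,\dots,A_n$ can be rearranged into feasible schedules $A'_1,\dots,A'_n$ with the same total running fuel, at most $n-1$ additional restarts, and*
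$$\sum_j|\Delta(A'_j)|=\Big|\sum_j\Delta(A_j)\Big|. \tag{15}$$
*In particular, let $F_{\rm CS}$ be the infimum of the fuel over feasible CS schedules with a free initial SOC. Every closed chain satisfies*
$$\frac1n\sum_jF(A_j)\ge F_{\rm CS}-\Big(1-\frac1n\Big)m_p. \tag{16}$$
*The constant in (16) is sharp in the reference model.*

*Proof.* The proof is by induction on $n$, the case $n=1$ being trivial. If some member is CS, set it aside. The others still form a chain. If all the $\Delta(A_j)$ have the same strict sign, (15) already holds.

Otherwise, two neighbours have opposite signs. Let them run from $\xi$ to $\xi'$ and from $\xi'$ to $\xi''$, so that $\xi'$ is strictly above or strictly below both $\xi$ and $\xi''$. Viewed as functions on $[0,T]$, their SOC trajectories change order. They therefore meet at some time in $(0,T)$.

Exchange the two schedules after that time. This gives a feasible CS schedule at $\xi'$ and a feasible schedule from $\xi$ to $\xi''$. The total running fuel is unchanged. At most one restart is added, by the counting argument in Lemma 1. Setting the CS schedule aside leaves a chain of length $n-1$ with the same endpoints, which completes the induction.

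For a closed chain, (15) makes every $A'_j$ CS, and (16) follows. Sharpness is shown in Section IV-B. ∎

For a chain that is not closed, the right side of (15) is at most $x_{\max}-x_{\min}$. The mean absolute SOC imbalance of the rearranged missions is thus at most $(x_{\max}-x_{\min})/n$.

## IV. Extremal and Numerical Examples

### A. Sharpness of two restarts per constraint

Take the SOC window $[0,1]$, the boundary conditions $x(0)=x(T)=0$, and $G_0=0$. The engine has a single operating point and the battery is lossless, so that $\dot x=s-P_{PL}$. The mission consists of $k$ identical blocks, each with six slots of unit length:

| Slot | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Allowed engine state | either | off | on | either | on | off |
| $P_{PL}$ | 0 | 0 | 1 | 0 | 1 | 1 |

Slot 6 discharges the whole window, so each block starts and ends at $x=0$. If the engine runs for a time $z$ in slot 1, it must run for $1-z$ in slot 4.

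For $z=0$, the block has one restart. For $z>0$, it has at least three: one in slot 1, one at the start of slot 3, and one after the interruption in slot 4. For $z=1$, it has exactly three.

Fix $\theta\in(0,1)$. Let $G_i$ be the running time in slot 4 of block $i$, and let $c_i=1-\theta$. The caps force $z\ge\theta$ in every block, and $z=1$ meets them strictly. Hence $F^*=3k\,m_p$.

Now average the priced costs of the schedules $z\equiv0$ and $z\equiv1$ with weights $1-\theta$ and $\theta$. The terms containing $\mu$ cancel, so $L(\mu)\le(1+2\theta)k\,m_p$ for every $\mu$. Therefore
$$F^*-L^*\ge2k(1-\theta)\,m_p.$$
Letting $\theta\to0$ completes the proof of Theorem 1.

### B. Sharpness of the one-restart bounds

Consider the reference model with a small constant demand $P_{PL}>0$ and a short mission.

For Theorem 2, leave the final SOC free. There is an interior SOC value $\xi^*$ from which the battery alone just completes the mission. Then $V=0$ for $\xi\ge\xi^*$, while $m_p\le V<\infty$ for $\xi<\xi^*$. A finite convex function is continuous at $\xi^*$. Thus $U\le V\le U+c$ requires $c\ge m_p$.

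For Theorem 3, start in the middle of the SOC window. Run the engine throughout the first mission, with a charging current equal to $n-1$ times the all-electric discharge current. Keep it off for the other $n-1$ missions. For small $P_{PL}$ and $T$, this is a closed chain with one restart. Its mean fuel tends to $m_p/n$ as $T\to0$. Every CS schedule must start the engine, so $F_{\rm CS}\ge m_p$. The constant in (16) is therefore sharp.

### C. A mission on which charge sustaining operation does not minimize the EFC

For $\Delta\ge0$, the EFC in [1, Section III-D] is
$$m_{efc}=F+S_d\,\Delta\,\frac{Q_{\max}V_{oc}}{q_{HV}},$$
where $q_{HV}$ is the heating value of the fuel. Following [2], the factor $S_d$ is the negative slope of a line fitted to fuel energy against battery energy. The fitted runs have the engine supplying a fixed multiple, at least one, of the demand, within the SOC limits.

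The parameters of [1] are as follows.

| Parameter | Value |
|---|---|
| $q_{f0}$ | 0.12 g/s |
| $\alpha_f$ | 0.059 g/kJ |
| $\eta_{dc}$ | 0.96 |
| $w_0$ | 437.7 kW |
| $Q_{\max}V_{oc}$ | 5400 kJ |
| SOC limits and initial SOC | 0.5, 0.8 and 0.65 |

Take $P_{PL}=1$ kW and $T=600$ s. With the engine off, (2) gives $w=w_e\approx1.0442$ kW. The all-electric schedule draws 626.5 kJ and ends at an SOC of 0.534, so it is feasible.

In the runs that define $S_d$, the engine is always on and $w\le0$ is constant. The upper SOC limit gives $|w|\le1.35$ kW. By (2), the magnitude of the local slope is
$$\frac{q_{HV}\alpha_f}{\eta_{dc}}\Big(1+\frac{2|w|}{w_0}\Big)<1.1\,q_{HV}\alpha_f.$$
Every secant or least-squares slope obeys the same bound. The bound also holds with $\eta_{dc}^2$ in the denominator, as printed in [1]. Hence the all-electric schedule has
$$m_{efc}\le1.1\,\alpha_fw_eT<40.7\text{ g}.$$

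For a lower bound on CS schedules, put $\gamma=1.17$ and express powers in kW. By (2), $P\ge1-(w-w^2/w_0)/\eta_{dc}$. With the engine on, it follows that
$$\begin{aligned}
\frac{q_{f0}}{\alpha_f}+P+\gamma w
&\ge\frac{q_{f0}}{\alpha_f}+1+\Big(\gamma-\frac1{\eta_{dc}}\Big)w+\frac{w^2}{\eta_{dc}w_0}\\
&\ge\frac{q_{f0}}{\alpha_f}+1-\frac{\eta_{dc}w_0}{4}\Big(\gamma-\frac1{\eta_{dc}}\Big)^2\\
&>1.30>\gamma w_e.
\end{aligned}$$
With the engine off, the fuel rate is zero and $w=w_e$. In both states, the fuel rate plus $\gamma\alpha_fw$ is thus at least $\gamma\alpha_fw_e$. A CS schedule has $\int_0^Tw\,dt=0$, so
$$m_{efc}=F\ge1.17\,\alpha_fw_eT>43.2\text{ g}.$$

No CS schedule minimizes this EFC, for any $m_p\ge0$. The difference exceeds 26 restarts at the nominal penalty $m_p=0.096$ g of [1]. The argument in [1] treats the engine state as assignable independently of the battery discharge. Here, discharging is what allows the engine to stay off, and the fitted factor omits the idling fuel that this saves.

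## V. Conclusions

For a series HEV whose charging rate is independent of the SOC and monotone in the engine control, a restart penalty causes only a bounded loss of convexity. Pricing $k$ strictly feasible cumulative caps determines the minimal fuel to within $2k$ restarts, even when the SOC limits are active. For the reference model with two caps, the error is at most 0.384 g on a mission of any length. The minimal expected fuel is convex in the initial SOC to within one restart. CS operation with a free initial SOC is optimal among closed repeated operations to within one restart per mission.

Theorem 1 certifies the optimal value. Its schedule comes from a fixed point theorem, and no bound on the time needed to compute that schedule is claimed. Theorems 1 and 2 do not cover SOC-dependent battery voltage, auxiliary states that alter the powertrain efficiency, or a second state constrained at all times. These cases remain to be studied.

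## References

[1] B. Chen, X. Pan and S. A. Evangelou, "Optimal energy management of series hybrid electric vehicles with engine start-stop system," arXiv:2203.16126, 2022.

[2] A. Sciarretta, M. Back and L. Guzzella, "Optimal control of parallel hybrid electric vehicles," *IEEE Trans. Control Syst. Technol.*, vol. 12, 2004.

[3] S. Ebbesen, P. Elbert and L. Guzzella, "Battery state-of-health perceptive energy management for hybrid electric vehicles," *IEEE Trans. Veh. Technol.*, vol. 61, 2012.

[4] T. van Keulen, J. Gillot, B. de Jager and M. Steinbuch, "Solution for state constrained optimal control problems applied to power split control for hybrid vehicles," *Automatica*, vol. 50, 2014.

[5] J. Cruise, L. Flatley, R. Gibbens and S. Zachary, "Optimal control of storage incorporating market impact and with energy applications," arXiv:1406.3653, 2014.

[6] T. Nüesch, P. Elbert, M. Flankl, C. Onder and L. Guzzella, "Convex optimization for the energy management of hybrid electric vehicles considering engine start and gearshift costs," *Energies*, vol. 7, 2014.

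[7] R. Girard, "Exact value functions and sensitivities for energy storage by fast Legendre transforms," arXiv:2610.31213, 2026.

[8] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, 1976.

[9] D. P. Bertsekas, G. S. Lauer, N. R. Sandell and T. A. Posbergh, "Optimal short-term scheduling of large-scale power systems," *IEEE Trans. Autom. Control*, vol. 28, 1983.

[10] C. R. Hobby and J. R. Rice, "A moment problem in $L_1$ approximation," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[11] W. Stromquist and D. R. Woodall, "Sets on which several measures agree," *J. Math. Anal. Appl.*, vol. 108, 1985.

[12] A. Berger, V. Bonifaci, F. Grandoni and G. Schäfer, "Budgeted matching and budgeted matroid intersection via the gasoline puzzle," *Math. Program.*, vol. 128, 2011.

[13] H. Scarf, "The optimality of $(S,s)$ policies in the dynamic inventory problem," in *Mathematical Methods in the Social Sciences*, Stanford Univ. Press, 1960.

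[14] G. Gallego and A. Scheller-Wolf, "Capacitated inventory problems with fixed order costs: Some optimal policy structure," *Eur. J. Oper. Res.*, vol. 126, 2000.

[15] A. Cellina, "Approximation of set valued functions and fixed point theorems," *Ann. Mat. Pura Appl.*, vol. 82, 1969.

[16] C. T. Ng and K. Nikodem, "On approximately convex functions," *Proc. Amer. Math. Soc.*, vol. 118, 1993.

[17] G. A. Hedlund, "Geodesics on a two-dimensional Riemannian manifold with periodic coefficients," *Ann. of Math.*, vol. 33, 1932.
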